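# THE SPEED OF TESTING FIT IN THE PROKHOROV METRIC

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ independent observations are taken in a separable metric space $(S,d)$. We are to decide whether their law $\nu$ equals a given Borel probability $\mu$. How close to $\mu$ can $\nu$ be and still be detected? We measure closeness by Prokhorov's metric

$$\rho(\mu,\nu)=\inf\{\epsilon>0:\ \mu(F)\le\nu(F^\epsilon)+\epsilon\ \text{ for all Borel }F\},\qquad F^\epsilon=\{x:d(x,F)<\epsilon\}.$$

Let $t_n(\mu)$ be the infimum of those $\epsilon$ for which some test rejects with probability at most $1/4$ under $\mu$, and at least $3/4$ under every $\nu$ with $\rho(\mu,\nu)>\epsilon$.

Dudley [7] bounded $E\rho(\mu_n,\mu)$, where $\mu_n$ is the empirical measure. He proposed testing as a use for such bounds, and raised the possibility of better tests. We determine $t_n(\mu)$ for every $\mu$ up to a power of $\log n$, and for Lebesgue measure on a cube up to a constant factor.

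In Section 2 we define a number $\gamma_n(\mu)$ from the masses of disjoint sets and of their neighborhoods. In Sections 3 and 4 we prove that, for every $S$ and $\mu$ and with absolute constants,

$$c\,\gamma_n(\mu)-n^{-1/2}\le t_n(\mu)\le C\,\gamma_n(\mu)(\log n)^5 .$$

In Section 5 we deduce that

$$t_n(\mu)\le C(\log n)^5\big(E\rho(\mu_N,\mu)+N^{1/2}/n\big)\qquad\text{for all }N\ge n .$$

Thus mean Glivenko-Cantelli convergence at speed $n^{-1/s}$, $s\ge2$, permits testing at speed $n^{-2/(s+2)}$, apart from logarithms. This exponent cannot be improved for Dudley's Cantor measures or for Lebesgue measure.

Sections 6 to 8 treat Lebesgue measure $\lambda$ on $[0,1]^k$. The orders of magnitude are as follows. The middle column is known ([7], [11], [12], [16], [18]), and the last is proved here.

| | $E\rho(\lambda_n,\lambda)$ | $t_n(\lambda)$ |
|---|---|---|
| $k=1$ | $n^{-1/2}$ | $n^{-1/2}$ |
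| $k=2$ | $n^{-1/2}(\log n)^{3/4}$ | $n^{-1/2}(\log n)^{1/2}$ |
| $k\ge3$ | $(n^{-1}\log n)^{1/k}$ | $n^{-2/(k+2)}$ |

The square is the delicate case. Our test there uses likelihood ratios for fractal percolation, and the alternatives that defeat every test are concentrated along a random rectifiable curve. This case also shows that the logarithmic factor in the general theorem cannot be removed altogether.

The testing radius of an individual $\mu$ was found for total variation on a discrete space by Valiant and Valiant [17]; see also [2]. Our $\gamma_n$ adds boundary terms to their optimization problem. For transportation distances, worst-case rates appear in [6], [5] and [10], and [5] also has bounds for individual measures satisfying a doubling condition. I know of no corresponding results for $\rho$. Gerber and Polyanskiy [8] observed, for several classes of laws in total variation, a relation between testing and estimation like that of Section 5.

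The general upper bound rests on Räcke's decomposition of a graph [14]. The test on the square is related to work on detecting a path in a noisy lattice [1], particularly the iterated quadratic statistics of Chatterjee and Zeitouni [4]. Our random curve has slope increments of the same size as in the lower bound of Leighton and Shor [11]. We do not treat the two-sample problem.

**2. Notation and basic lemmas.** The letters $c,C$ denote positive constants, and $A\lesssim B$ means $A\le CB$. The constants are absolute, except that for cubes and Cantor sets they may depend on the dimension. We take $n$ larger than a suitable constant, and allow randomized tests. Recall that $\mu$ and $\nu$ may be exchanged in the definition of $\rho$.

Given $r>0$, consider finitely many disjoint Borel sets $A_i$ of positive measure and numbers $0\le g_i\le\mu(A_i)$. Put

$$p_i=\mu(A_i),\qquad b_i=\mu(A_i^r\setminus A_i),\qquad h_i=g_i(g_i+b_i).$$

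Let $\Gamma_n(r)$ be the supremum of $\sum g_i$ over all such systems with

$$\sum_i \frac{h_i^2}{p_i^2+h_i}\le n^{-2}.\tag{2.1}$$

Then $\Gamma_n$ is nonincreasing and at most $1$. We define

$$\gamma_n(\mu)=\inf\{r\ge n^{-1/2}:\ \Gamma_n(r)\le r\}.$$

Informally, $b_i$ is the excess mass in $A_i$ that small displacements can explain. The number $g_i$ is the mean excess beyond this, and (2.1) says that the excess goes unnoticed.

Call $i$ of type I if $h_i\le p_i^2$, and of type II otherwise. By (2.1),

$$\sum\nolimits_{\rm I}(h_i/p_i)^2\le2n^{-2},\qquad \sum\nolimits_{\rm II}h_i\le2n^{-2}.\tag{2.2}$$

A condition on $\nu$ is *checkable at level* $\eta$ if some test rejects with probability at most $\eta$ under $\mu$, and at least $3/4$ under every $\nu$ violating the condition. A conjunction of checkable conditions is checkable at the sum of their levels.

2.1. LEMMA. *Let $A_i$ be disjoint, $0\le a_i\le1$, and $\sum(a_i\mu(A_i))^2\le n^{-2}$. Put*

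$$M(\nu)=n^2\sum a_i(\nu-\mu)(A_i)^2 .$$

*For $0<\eta<1$, the condition $M(\nu)\le C\eta^{-1/2}$ is checkable at level $\eta$. The same holds for any average of such functions $M$.*

PROOF. Use a Poisson number of observations with mean $n/2$, accepting if this number exceeds $n$. The counts $N_i$ in the sets $A_i$ are independent Poisson variables with means $l_i+y_i$, where $l_i=n\mu(A_i)/2$ and $y_i=n(\nu-\mu)(A_i)/2$. The statistic $\sum a_i[(N_i-l_i)^2-N_i]$ has mean $\sum a_iy_i^2=M/4$ and variance

$$\sum a_i^2\big[2(l_i+y_i)^2+4(l_i+y_i)y_i^2\big]\lesssim(1+M)^{3/2}.$$

The bound $C(1+M)^{3/4}$ for the standard deviation survives averaging, by the inequalities of Minkowski and Jensen. Now apply Chebyshev's inequality. ∎

The next lemma is the usual method of mixtures [9]. Let $\theta\ge-1$ be a random bounded function. Put $m=1+\int\theta\,d\mu$ and, when $m>0$, $\nu_\theta=(1+\theta)\mu/m$. Let $\Pi_\theta$ be the law of a Poisson process of intensity $4n(1+\theta)\mu$.

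2.2. LEMMA. *Suppose $E\Pi_\theta$ is within $1/10$ of $\Pi_0$ in total variation. Suppose also that, with probability at least $3/4$, $m\ge1/2$ and $\rho(\nu_\theta,\mu)>\epsilon$. Then $t_n(\mu)\ge\epsilon$.*

PROOF. Otherwise apply a successful test to $n$ randomly chosen points of the process, accepting if there are fewer. When $m\ge1/2$ there are enough points with probability at least $4/5$. So the rejection probability is at most $1/4$ under $\Pi_0$ and at least $\frac34\cdot\frac34\cdot\frac45$ under $E\Pi_\theta$. The difference exceeds $1/10$, a contradiction. ∎

We shall bound total variation by the chi-square divergence. If $\tilde\theta$ is an independent copy of $\theta$, then

$$1+\chi^2(E\Pi_\theta,\Pi_0)=E\exp\Big(4n\int\theta\tilde\theta\,d\mu\Big).\tag{2.3}$$

2.3. PROPOSITION. *We have $t_n(\mu)\le4E\rho(\mu_n,\mu)+n^{-1/2}$. If $\mu$ is not a point mass, then $\liminf n^{1/2}t_n(\mu)>0$.*

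PROOF. Reject when the empirical measure is farther than $4E\rho(\mu_n,\mu)$ from $\mu$. The level is at most $1/4$. If $\nu(F)>\mu(F^\epsilon)+\epsilon$, then $\nu_n(F)\ge\nu(F)-n^{-1/2}$ with probability at least $3/4$, and in that case $\rho(\nu_n,\mu)\ge\epsilon-n^{-1/2}$. This gives the first assertion.

For the second, take $\theta=n^{-1/2}f$, where $f$ is a small bounded Lipschitz function with mean $0$ and positive variance. Use (2.3), Lemma 2.2, and the fact that $\int f\,d(\nu-\mu)$ is at most a multiple of $\rho(\mu,\nu)$ [7]. ∎

**3. Alternatives that cannot be detected.**

3.1. THEOREM. *For every $\mu$, $\gamma_n(\mu)\lesssim t_n(\mu)+n^{-1/2}$.*

PROOF. Fix a small constant $\kappa$ and then a large constant $C'$. It is enough to show $t_n\gtrsim r$ whenever $C'n^{-1/2}\le r<\gamma_n$. Choose a system satisfying (2.1), with all $g_i>0$ and $\sum g_i>r$.

Discard the indices of type I for which $(g_i+b_i)^2>p_i/n$. For these, $g_i\le(h_i/p_i)(np_i)^{1/2}$. By (2.2) and the Schwarz inequality, their $g_i$ add up to at most $(2/n)^{1/2}$. So the remaining $g_i$ add up to at least $r/2$.

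Let $\delta_i=4(g_i+b_i)$ and $\pi_i=\kappa g_i/\delta_i$. Let $\zeta_i$ be independent Bernoulli variables with means $\pi_i$, and put

$$\theta_i=\delta_i(\zeta_i-\pi_i),\qquad \theta=\sum(\theta_i/p_i)1_{A_i}.$$

Then $\theta\ge-1$, $E\theta_i=0$ and $E\theta_i^2\le4\kappa h_i$. Also $\sum h_i\lesssim1/n$ by (2.2). Hence, with probability at least $3/4$,

$$|m-1|=\Big|\sum\zeta_i\delta_i-\kappa\sum g_i\Big|\lesssim n^{-1/2}.$$

Let $F$ be the union of the $A_i$ with $\zeta_i=1$. On this event,

$$\nu_\theta(F)-\mu(F^r)\ge\sum\zeta_i\big(\delta_i(1-\pi_i)-b_i\big)-|m-1|\ge\tfrac12\sum\zeta_i\delta_i-|m-1|>\kappa r/8 .$$

Thus $\rho(\nu_\theta,\mu)\ge\kappa r/8$.

Under $E\Pi_\theta$ the parts of the process in different $A_i$ are independent. For type I, the variable $4n\theta_i\tilde\theta_i/p_i$ has mean $0$ and absolute value at most $64$. Its exponential therefore has mean at most $1+C(\kappa nh_i/p_i)^2$. By (2.2) and (2.3), the type I sets together have chi-square divergence $O(\kappa^2)$.

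For type II, note that the Poisson probability of any set of integers has second derivative at most $2$ in absolute value, as a function of the mean. So mixing over a random mean moves the Poisson law, in total variation, by at most the variance of that mean. These variances add up to at most $\sum_{\rm II}64\kappa n^2h_i\le128\kappa$.

For small $\kappa$, Lemma 2.2 applies. ∎

**4. A test for an arbitrary measure.** Let $V$ be a finite set with $|V|\ge2$, and give each pair of its points a positive capacity. Write $\operatorname{cap}(U)$ for the total capacity of the pairs separated by $U\subset V$. We use the following form of the decomposition theorem for oblivious routing ([14], [3]).

4.1. THEOREM (Räcke). *There are partitions $\mathcal P_1,\dots,\mathcal P_H$ of $V$ into proper subsets, each refining the one before and the last consisting of singletons, with $H\le C\log|V|$ and the following property. If a signed measure $\sigma$ satisfies $\sigma(V)=0$ and $|\sigma(A)|\le\operatorname{cap}(A)$ for all $A\in\bigcup\mathcal P_l$, then*

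$$|\sigma(U)|\le(C\log|V|)^4\operatorname{cap}(U)\qquad\text{for all }U\subset V.$$

4.2. COROLLARY. *Let $\alpha\ge(C\log|V|)^4$. Whenever $\sigma(V)=0$ and $U\subset V$,*

$$\sigma(U)-\operatorname{cap}(U)\le\sum_l\sum_{A\in\mathcal P_l}\big(|\sigma(A)|-\operatorname{cap}(A)/\alpha\big)_+ .$$

PROOF. The partitions form a tree with leaves $V$. The flow on this tree with sources $\sigma$ has size $|\sigma(A)|$ on the edge above $A$. Decompose it, without cancellation, into flows along paths between leaves. By deleting path flows of total amount at most the right side, we bring each edge down to $\operatorname{cap}(A)/\alpha$. The sources $\sigma'$ of the remaining flow satisfy $\sigma'(U)\le\operatorname{cap}(U)$ by Theorem 4.1, and $\sigma(U)-\sigma'(U)$ is at most the amount deleted. ∎

4.3. LEMMA. *Suppose $\Gamma_n(r)\le r$. Let $A_i$ be finitely many disjoint Borel sets, with $p_i,b_i$ as in Section 2. There are a function $M$ as in Lemma 2.1 and a Borel set $A_*$ such that, for all $\nu$,*

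$$\sum_i\big(|(\nu-\mu)(A_i)|-b_i\big)_+\le4r+rM(\nu)+(\nu-\mu)(A_*).$$

PROOF. For $p_i>0$ put

$$\omega_i(g)=(g+b_i)\frac{g(g+b_i)}{p_i^2+g(g+b_i)} .$$

This function is continuous and increases from $0$. The $i$th term of (2.1) is $g_i\omega_i(g_i)$.

Let $\tau=1/(2rn^2)$. If $p_i=0$ or $\omega_i(p_i)\le\tau$, set $g_i=p_i$ and $a_i=0$. Let $A_*$ be the union of these $A_i$. For the other $i$, define $g_i$ by $\omega_i(g_i)=\tau$, and set

$$a_i=\frac{\tau}{g_i+b_i}=\frac{h_i}{p_i^2+h_i}\le1 .$$

We have $\sum g_i\le2r$. Otherwise we could decrease the $g_i$ until their sum was $2r$. They would then satisfy (2.1), contrary to $\Gamma_n(r)\le r$. It follows that $\sum(a_ip_i)^2\le\tau\sum g_i\le n^{-2}$.

Write $y_i=(\nu-\mu)(A_i)$. For the sets making up $A_*$, use $|y_i|\le y_i+2g_i$. For the others use

$$(|y_i|-b_i)_+\le g_i+\frac{y_i^2}{4(g_i+b_i)}=g_i+\tfrac12rn^2a_iy_i^2 .$$

Summing gives the result. ∎

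4.4. THEOREM. *For every $\mu$, $t_n(\mu)\lesssim\gamma_n(\mu)(\log n)^5$.*

PROOF. Let $n^{-1/2}\le r<1$ and $\Gamma_n(r)\le r$. We show that $t_n\lesssim r(\log n)^5$.

Let $T$ be the closed set of points whose open ball of radius $2r$ has mass at most $n^{-2}$. Divide $T$ into countably many Borel sets of diameter at most $r$, and take $g_i=p_i$. Then $h_i\le p_in^{-2}$, so every finite subfamily satisfies (2.1). Hence $\mu(T)\le r$.

Choose a maximal family of points $z_1,z_2,\dots$ outside $T$ with mutual distances at least $4r$. There are fewer than $n^2$ of them. Let $V$ consist of their indices and an extra index $0$. Take $\alpha=(C\log n)^4$, large enough for Corollary 4.2, and put

$$s=4\alpha r,\qquad R=4r+3s\log n,\qquad w_v(x)=e^{-d(x,z_v)/s},\qquad w_0(x)=e^{-R/s}.$$

For $U\subset V$ let $\varphi_U=\sum_{v\in U}w_v/\sum_{v\in V}w_v$. Give the pair $u,v$ the capacity $\int\varphi_{\{u\}}\varphi_{\{v\}}\,d\mu$, so that

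$$\operatorname{cap}(U)=\int\varphi_U(1-\varphi_U)\,d\mu .$$

Given $\nu$, let $\sigma(U)=\int\varphi_U\,d(\mu-\nu)$.

For a Borel set $F$, let $U=\{v\ne0:d(z_v,F\setminus T)<R\}$. Every point of $F\setminus T$ lies within $4r$ of some $z_v$, so $\varphi_U\ge1-1/n$ there. Outside $F^{3R}$, comparison with $w_0$ gives $\varphi_U\le1/n$. Therefore

$$\sigma(U)-\operatorname{cap}(U)=\int\varphi_U^2\,d\mu-\int\varphi_U\,d\nu\ge\mu(F)-\nu(F^{3R})-r-3/n.\tag{4.1}$$

We now turn the functions $\varphi_A$ into sets, using exponential shifts as in [13]. Let $E_v$ be independent standard exponential variables. For a nonempty proper subset $A$ of $V$ put

$$D_A(x)=\log\max_{v\in A}\frac{w_v(x)}{E_v}-\log\max_{v\notin A}\frac{w_v(x)}{E_v},\qquad B_A=\{D_A>0\}.$$

The function $D_A$ has Lipschitz constant at most $2/s$, and

$$\Pr(D_A(x)>-t)=\frac{\varphi_A(x)}{\varphi_A(x)+(1-\varphi_A(x))e^{-t}} .$$

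Thus $E(\mu-\nu)(B_A)=\sigma(A)$. Also $B_A^r\subset\{D_A>-2r/s\}$, so

$$E\mu(B_A^r\setminus B_A)\le(e^{2r/s}-1)\operatorname{cap}(A)\le\operatorname{cap}(A)/\alpha .$$

By (4.1), Corollary 4.2 and Jensen's inequality,

$$\mu(F)-\nu(F^{3R})\le r+\frac3n+\sum_{l=1}^HE\sum_{A\in\mathcal P_l}\big(|(\nu-\mu)(B_A)|-\mu(B_A^r\setminus B_A)\big)_+ .$$

For each $l$ the sets $B_A$, $A\in\mathcal P_l$, are disjoint. Apply Lemma 4.3, whose construction is measurable in the $E_v$, and average over the $E_v$ and $l$. The right side is then at most

$$r+3/n+H\Big(4r+r\bar M(\nu)+\int f\,d(\nu-\mu)\Big).$$

Here $\bar M$ is an average as in Lemma 2.1 and $0\le f\le1$. The choices of $\bar M$ and $f$ depend on neither $\nu$ nor $F$.

The conditions $\bar M(\nu)\le C$ and $\int f\,d(\nu-\mu)\le Cn^{-1/2}$ are each checkable at level $1/8$. Together they imply $\rho(\mu,\nu)\le\max(3R,Cr\log n)\lesssim r(\log n)^5$. ∎

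**5. Testing and mean convergence.**

5.1. THEOREM. *For every $\mu$ and $N\ge n$,*

$$\gamma_n(\mu)\lesssim E\rho(\mu_N,\mu)+N^{1/2}/n .$$

PROOF. We may assume $N\le n^2$. Let $r=3E\rho(\mu_N,\mu)+n^{-1/2}$, take any system satisfying (2.1), and put

$$X=\sum X_i,\qquad X_i=(\mu_N(A_i)-p_i-b_i)_+ .$$

If $\rho(\mu_N,\mu)<r$ then $X\le r$, so $\Pr(X\le r)\ge1/2$. Changing one observation changes $X$ by at most $1/N$. Hence $\operatorname{Var}X\le1/(2N)$ by the Efron-Stein inequality, and $EX\le2r$.

The second and fourth moments of the binomial law give a constant $c_0\le1/2$ such that

$$E(\mu_N(A_i)-p_i)_+\ge c_0(p_i/N)^{1/2}\qquad\text{when }1/(4N)\le p_i\le1/2 .$$

At most one index has $p_i>1/2$, and for it (2.1) gives $g_i\le2n^{-1/2}$. We divide the other indices into three classes.

If $p_i+b_i\le1/(2N)$, then $EX_i\ge p_i/2\ge g_i/2$.

If $p_i+b_i>1/(2N)$ and $g_i+b_i\le c_0(p_i/N)^{1/2}$, then $p_i\ge1/(4N)$, and $EX_i\ge g_i$. So these two classes contribute at most $4r$ to $\sum g_i$.

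In the remaining class, $p_i+b_i>1/(2N)$ and $g_i+b_i>c_0(p_i/N)^{1/2}$. For type I we get $g_i\lesssim(h_i/p_i)(Np_i)^{1/2}$. For type II we have $g_i+b_i>p_i$, so $g_i+b_i>1/(4N)$ and $g_i\le4Nh_i$. By (2.2), this class contributes $O(N^{1/2}/n)$.

Thus $\Gamma_n(r)\le C(r+N^{1/2}/n)$. Since $\Gamma_n$ is nonincreasing, the result follows. ∎

5.2. COROLLARY. *If $E\rho(\mu_n,\mu)=O(n^{-1/s})$ with $s\ge2$, then $t_n(\mu)=O(n^{-2/(s+2)}(\log n)^5)$.*

PROOF. Take $N$ of order $n^{2s/(s+2)}$ and use Theorem 4.4. ∎

Let $\mu$ be the product of $k$ Cantor measures, and $D=k\log2/\log3$. Dudley [7] showed that $E\rho(\mu_n,\mu)$ has order $n^{-1/(D+2)}$. For $r=3^{-m}$, the $2^{mk}$ pieces of generation $m$ have $p_i=r^D$ and $b_i=0$. With $g_i=2rp_i$, the sum in (2.1) is at most $16r^{D+4}$. By Theorem 3.1, $t_n(\mu)\gtrsim n^{-2/(D+4)}$. So the exponent in Corollary 5.2 is attained.

**6. Lebesgue measure.** From now on $\mu=\lambda$ is Lebesgue measure on $[0,1]^k$.

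6.1. THEOREM. *Up to constant factors depending on $k$, $t_n(\lambda)$ equals $n^{-1/2}$ for $k=1$, $(n^{-1}\log n)^{1/2}$ for $k=2$, and $n^{-2/(k+2)}$ for $k\ge3$.*

For $k=2$, Theorem 5.1 and the bound of Leighton and Shor give $\gamma_n(\lambda)\lesssim n^{-1/2}(\log n)^{3/8}$. Thus some power of the logarithm is needed in Theorem 4.4.

The dyadic cubes of *level* $j$ have side $2^{-j}$. For a union $U$ of such cubes, let $P(U)$ be the area of its boundary in $R^k$.

6.2. LEMMA. *Suppose $(\nu-\lambda)(U)\le2^{-J}(1+P(U))/(2k)$ for all unions $U$ of cubes of level $J$. Then $\rho(\lambda,\nu)\le3k^{1/2}2^{-J}$.*

PROOF. Let $\epsilon=3k^{1/2}2^{-J}$. Given $F$, let $U$ be the union of the cubes of level $J$ meeting $F$. The other cubes sharing a face with $U$ have total volume at least $2^{-J}(P(U)-2k)/(2k)$. Both they and $U$ lie in $F^\epsilon$. Hence $\nu(F)\le\nu(U)\le\lambda(F^\epsilon)+\epsilon$. ∎

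PROOF OF THEOREM 6.1 FOR $k\ne2$. For $k=1$, use Proposition 2.3 and Section 6 of [7]. Let $k\ge3$.

For the lower bound take all dyadic cubes of side $r$, with $g_i=2rp_i$. Since $b_i\le3^kp_i$, the sum in (2.1) is $O(r^{k+2})$. Apply Theorem 3.1.

For the upper bound let $2^J$ have order $n^{2/(k+2)}$, with a small constant. For $1\le j\le J$, let $\theta_j$ be the function equal to $(\nu-\lambda)(Q)/\lambda(Q)$ on each cube $Q$ of level $j$. By Lemma 2.1 with weights $2^{jk/2}/n$, the condition

$$\|\theta_j\|_2^2\lesssim(J-j+1)2^{jk/2}/n$$

is checkable at level $(J-j+1)^{-2}/8$. These levels add up to less than $1/4$.

Let $E_j$ denote averaging over cubes of level $j$. By the $L^1$ Poincaré inequality on a cube,

$$\|E_j1_U-E_{j-1}1_U\|_2^2\le\|1_U-E_{j-1}1_U\|_1\lesssim2^{-j}P(U).$$

If all the conditions hold, then

$$(\nu-\lambda)(U)=\sum_{j=1}^J\int\theta_j(E_j1_U-E_{j-1}1_U)\,d\lambda\lesssim P(U)^{1/2}\,2^{J(k-2)/4}n^{-1/2}.$$

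Lemma 6.2 applies. ∎

**7. A test on the square.** We prove the upper bound for $k=2$. Let $J$ be the largest integer with $2^{-J}\ge C_1(n^{-1}\log n)^{1/2}$, where $C_1$ is large. By Lemma 6.2, it suffices to check conditions implying

$$n^{1/2}(\nu-\lambda)(U)\lesssim J^{1/2}(1+P(U))\tag{7.1}$$

for all unions $U$ of squares of level $J$, with a constant independent of $C_1$. Below, $Q$ is a dyadic square of level less than $J$, $\ell_Q$ is its side, and $Q'$ runs over its four children.

We first reduce the data to independent signs. Reject if some $Q$ contains fewer than $n\ell_Q^2/2$ or more than $2n\ell_Q^2$ observations. Under $\lambda$ this has probability $o(1)$, by Chernoff's bound. It has probability at least $3/4$ if some $\nu(Q)>4\ell_Q^2$. So we may assume $\nu(Q)\le4\ell_Q^2$ for all $Q$.

Give each $Q$ an infinite sequence of labels, all independent, each naming the child $Q'$ with probability $\nu(Q')/\nu(Q)$. Any law will do if $\nu(Q)=0$. We can generate the sample down to level $J$ by sending each observation down the tree according to the first unused labels. Unless we have already rejected, we then see the first $m_Q=\lfloor n\ell_Q^2/2\rfloor$ labels of every $Q$. We treat these labels as the data.

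Let $w_Q\in R^4$ be the law of a label minus the uniform law, and put $e_Q=m_Q|w_Q|^2$. Identify each label with its indicator vector minus $(\frac14,\frac14,\frac14,\frac14)$. The sum of the inner products over ordered pairs of distinct labels, divided by $m_Q-1$, has mean $e_Q$ and variance $O(1+e_Q)$. These statistics are independent, and $\sum\ell_Q^2=J$. Hence the condition

$$\sum_Q\ell_Qe_Q\lesssim J^{1/2}\tag{7.2}$$

is checkable at level $1/16$.

Next choose at random one of the three ways to divide the children of $Q$ into two pairs, and count the labels in one pair. The count $X$ is binomial with parameters $m=m_Q$ and $q=1/2+b$. The three values of $b^2$ add up to $|w_Q|^2$. Let $i=\lceil m/2+m^{1/2}\rceil$. The probability that $X\ge i$ or $X\le m-i$ is even in $b$, with derivative

$$i\binom mi\big(q(1-q)\big)^{m-i}\big[q^{2i-m-1}-(1-q)^{2i-m-1}\big].$$

This is nonnegative for $b\ge0$. By Stirling's formula it is at least $cmb$ for $0\le b\le m^{-1/2}$.

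Draw a sign $\xi_Q$ whose conditional mean is the indicator of this event minus its probability at $b=0$. The $\xi_Q$ are independent. Their means $\delta_Q$ vanish under $\lambda$, and in general

$$\delta_Q\gtrsim\min(e_Q,1).\tag{7.3}$$

A *tree* is a set of squares which has a largest member, its top, and contains the parent of each of its other members. The *depth* of a member is its level minus that of the top. A tree has *width at most* $K$ if it has at most $K2^j$ members of each level $j$.

7.1. PROPOSITION. *Let $W\le J$ be a power of $2$. The following condition is checkable at level $(W/J)^{1/2}/50$. For every family of trees $\mathcal T$ without common members, of widths at most $K_{\mathcal T}$,*

$$\sum_{\mathcal T}\ \sum_{Q\in\mathcal T,\ W\le\operatorname{depth}Q<2W}\ell_Q\delta_Q\lesssim\sum_{\mathcal T}K_{\mathcal T}+(J/W)^{3/4}.\tag{7.4}$$

PROOF. For $0\le i<J/W$, let the $i$th *window* consist of the squares of levels $j$ with $iW\le j<\min((i+3)W,J)$. Its *roots* are the squares of level $iW$. Put $a=\kappa/W$, where $\kappa$ is a small constant. Within each window define

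$$Z_Q=(1+a\xi_Q)\prod_{Q'}\frac{1+Z_{Q'}}2,$$

the product being empty at the bottom of the window. This is the likelihood ratio for a model in which each child of a retained square is retained with probability $1/2$, and retained squares have signs of mean $a$. Our statistic is

$$\Sigma=\sum_{\text{windows}}\ \sum_{\text{roots }R}\ell_R(Z_R-1).$$

Under $\lambda$ we have $EZ_Q=1$, and the variances $v_j$ at level $j$ satisfy

$$1+v_j=(1+a^2)(1+v_{j+1}/4)^4\le\exp(a^2+v_{j+1}).$$

By induction, each level adds at most $2a^2$ to the variance, so $v_j\le6\kappa^2/W$. Each window overlaps at most four others. Thus $\Sigma$ has mean $0$ and variance $O(J/W)$. We reject if $\Sigma>C_2(J/W)^{3/4}$. For large $C_2$ this test has the required level.

Now suppose that (7.4) fails, with a large constant, for some family of trees. Let $D$ be its left side, and call the squares occurring there *deep*. Assign each tree to the window $i$ for which its top has level in $[iW,(i+1)W)$. This window contains all its members of depth less than $2W$.

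Write $\xi_Q=\max(\xi^0_Q,\zeta_Q)$, where the $\xi^0_Q$ are fair signs, $\zeta_Q$ is a sign equal to $1$ with probability $\delta_Q$, and all are independent. Define $Z^0$ and $\Sigma^0$ from the $\xi^0_Q$. Within a window put

$$p_Q=\frac{Z^0_Q}{1+Z^0_Q},\qquad \pi_R=\ell_R\ \text{ for roots},\qquad \pi_{Q'}=\pi_Qp_{Q'} .$$

Call $Q$ *good* if every square $A$ on the path from its root to $Q$ satisfies

$$1/2\le Z_A^0\le2,\qquad 1/8\le\pi_A/\ell_A\le8 .$$

We claim that $Q$ is good with probability at least $1-C\kappa^2$. The first requirement follows from Chebyshev's inequality and a union bound over at most $3W$ squares. For the second, let $A'$ follow $A$ on the path, and write $Z_A^0=G_A(1+Z^0_{A'})/2$. The $G_A$ are independent, with mean $1$ and variance at most $6\kappa^2/W$. Also $2p_{A'}=G_AZ^0_{A'}/Z^0_A$. Hence $\pi_A/\ell_A$ is $Z_A^0/Z_R^0$ times a partial product of the $G$'s. By Kolmogorov's inequality for martingales, all these products lie in $[1/2,2]$ with probability at least $1-C\kappa^2$. This proves the claim.

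Let $\Delta_Q=\log(Z_Q/Z_Q^0)\ge0$. Then

$$\pi_Q\Delta_Q=\pi_Qs_Q+\sum_{Q'}\pi_{Q'}(\Delta_{Q'}+\psi_{Q'}),\tag{7.5}$$

where

$$s_Q=\log\frac{1+a\xi_Q}{1+a\xi_Q^0},\qquad \psi_Q=p_Q^{-1}\log\big(1-p_Q+p_Qe^{\Delta_Q}\big)-\Delta_Q .$$

Both are nonnegative, and $s_Q\ge2a$ if $\xi_Q\ne\xi_Q^0$. For good $Q$ we have $1/3\le p_Q\le2/3$. Hence $\psi_Q\ge c_1\Delta_Q^2/(1+\Delta_Q)$, with an absolute constant $c_1\le1$.

Fix a tree of width at most $K$. Let $\sigma_{\mathcal T}$ be the sum of $\ell_Q$ over its good deep squares with $\xi_Q\ne\xi^0_Q$. For $0\le t\le W$ put

$$Y_t=\sum_{\text{good, deep}}\pi_Qs_Q+\sum_{\text{good},\ t<\operatorname{depth}Q\le W}\pi_Q\psi_Q ,$$

both sums being over members of this tree. Then $Y_W\ge a\sigma_{\mathcal T}/4$.

By iterating (7.5), the sum of $\pi_Q\Delta_Q$ over the good members of depth $t$ is at least $Y_t$. The sum of their $\pi_Q$ is at most $8K$. Since $x^2/(1+x)$ is convex and increasing, Jensen's inequality shows that $y_t=Y_t/(8K)$ satisfies

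$$y_{t-1}\ge y_t\Big(1+\frac{c_1y_t}{1+y_t}\Big),\qquad1\le t\le W .$$

If $y_W>0$, it follows that $\log y-1/y$ increases by at least $c_1/2$ at each step. In particular, if $y_W\ge4/(c_1W)$, then

$$Y_0\ge e^{c_1W/4}Y_W\gtrsim\sigma_{\mathcal T}.$$

The hypothesis on $y_W$ holds when $\sigma_{\mathcal T}\ge C_3K$, where $C_3=128/(c_1\kappa)$. So in all cases $Y_0\gtrsim\sigma_{\mathcal T}-C_3K$.

Different trees use different terms in the expansion of $\ell_R\Delta_R$ given by (7.5). Also $Z_R-Z_R^0\ge\Delta_R/2$ for good roots, and $Z_R\ge Z_R^0$ for all roots. Consequently

$$\Sigma-\Sigma^0\gtrsim\sum\sigma_{\mathcal T}-C_3\sum K_{\mathcal T}.$$

The sum of $\ell_Q$ over all deep squares with $\xi_Q\ne\xi_Q^0$ has mean $D/2$ and variance at most $D$. The part due to squares that are not good has mean at most $C\kappa^2D$, since goodness is independent of $\zeta_Q$. Hence, for small $\kappa$ and large $D$, we have $\sum\sigma_{\mathcal T}\ge D/8$ with probability at least $9/10$.

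Also $\Sigma^0\ge-C_2(J/W)^{3/4}$ with probability at least $49/50$. If the constant in (7.4) is large enough, the test therefore rejects with probability at least $3/4$. ∎

PROOF OF THE UPPER BOUND FOR $k=2$. The levels of all the above tests add up to less than $1/4$. It remains to deduce (7.1) from (7.2)–(7.4) and the bounds $\nu(Q)\le4\ell_Q^2$.

Fix $U$, and write $P=P(U)$. For a dyadic square $A$ let $u_A$ be the fraction of its area lying in $U$, and put $\omega_Q=\min(u_Q,1-u_Q)$. Telescoping over levels gives

$$(\nu-\lambda)(U)=\sum_Q\sum_{Q'}\big(\nu(Q')-\nu(Q)/4\big)(u_{Q'}-u_Q)\lesssim n^{-1/2}\sum_Q\ell_Q\omega_Qe_Q^{1/2}.\tag{7.6}$$

Divide the boundary of $U$ into its connected components $\beta$, of lengths $|\beta|$. A component meets at most $C(1+2^j|\beta|)$ closed squares of level $j$. Call $Q$ *live* if its closure meets a component with $|\beta|\ge\ell_Q$.

Each $\beta$ is the boundary, modulo $2$, of a union $U_\beta$ of squares of level $J$, of area at most $|\beta|^2$. The set $U$ is the symmetric difference of the $U_\beta$. Therefore $\omega_Q\le\ell_Q^{-2}\sum|\beta|^2$, summed over the components meeting the closure of $Q$. It follows that

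$$\sum_{Q\text{ not live}}\ell_Q\omega_Q\lesssim\sum_\beta\ \sum_{j:\,2^{-j}>|\beta|}2^j|\beta|^2\lesssim P .$$

Since $e_Q^{1/2}\le1+e_Q$, these squares contribute $O(P+J^{1/2})$ to the last sum in (7.6), by (7.2).

The live squares form disjoint maximal trees. Given $\beta$, consider the squares meeting it with $\ell_Q\le|\beta|$. They are all live, and they descend through live squares from boundedly many of their number. So they belong to boundedly many trees. The trees therefore have widths at most $K_{\mathcal T}$, with $\sum K_{\mathcal T}\lesssim P$.

By (7.3), $e_Q^{1/2}\lesssim\delta_Q^{1/2}+e_Q$, and the second term is controlled by (7.2). The tops contribute $O(P)$ to $\sum\ell_Q\delta_Q^{1/2}$. By the Schwarz inequality and (7.4), the squares of depth in $[W,2W)$ contribute at most

$$C(WP)^{1/2}\big(P+(J/W)^{3/4}\big)^{1/2}\lesssim(1+P)J^{1/2}(W/J)^{1/8}.$$

Summing over the powers of two $W\le J$ gives (7.1). ∎

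**8. A curve that cannot be detected.** We finish Theorem 6.1 by proving the lower bound for $k=2$. Put

$$L=\lfloor\tfrac12\log_2n\rfloor,\qquad K=\lceil L^{1/2}\rceil,\qquad K_j=2^jK,\qquad\tau=\kappa(nL)^{-1/2},$$

where $\kappa$ is a small constant.

Let $B$ be the quadratic B-spline supported on $[0,3]$. On a unit interval between integers, with local coordinate $t$, its three nonzero integer translates are $(1-t)^2/2$, $1/2+t-t^2$ and $t^2/2$. They add up to $1$. At each point one of them is at least $1/2$, and one has derivative at least $1/2$ in absolute value.

Let $\sigma_{ji}$ be independent and uniform on $[-1,1]$. For $0\le x\le1$ define

$$\eta_j(x)=\sum_i\sigma_{ji}B(2^jx-i),\qquad f_j=\frac12+\sum_{l=1}^j\frac{\eta_l}{30K_l},\qquad f=f_L .$$

Let

$$\psi_j(y)=\sum_{K_j\le l<2K_j}\cos2\pi ly,\qquad\Psi_j(y)=\int_0^y\psi_j .$$

Both have period $1$. Summation by parts gives

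$$|\psi_j(y)|/K_j+|\Psi_j(y)|\lesssim(1+K_j|y|)^{-1},\qquad|y|\le1/2 .\tag{8.1}$$

Our alternative has density $1+\theta$, where

$$\theta(x,y)=\tau\sum_{j=1}^L\eta_j(x)\,\psi_j\big(y-f_{j-1}(x)\big).$$

We have $\int\theta\,d\lambda=0$ and $|\theta|\le2\tau K_L\le1$.

8.1. LEMMA. *With probability at least $3/4$, $\rho(\nu_\theta,\lambda)\gtrsim\tau L$.*

PROOF. Let $F=\{(x,y):y\le f(x)\}$. Then

$$\int_F\theta\,d\lambda=\tau\sum_{j=1}^L\int_0^1\eta_j\big[\Psi_j(f-f_{j-1})+\Psi_j(f_{j-1})\big]dx .$$

Since $|f_{j-1}-1/2|\le1/30$, the terms $\Psi_j(f_{j-1})$ are $O(1/K_j)$.

We have $|f-f_{j-1}|\le1/(15K_j)$, and on this range $\Psi_j'\ge K_j/2$. Since $\eta_j$ has mean $0$ and is independent of $f-f_j$,

$$E\,\eta_j\Psi_j(f-f_{j-1})=E\,\eta_j\big[\Psi_j(f-f_{j-1})-\Psi_j(f-f_j)\big]\ge E\eta_j^2/60\ge c .$$

The function $\eta_j\Psi_j(f-f_{j-1})$ is bounded, and its values at points more than $3\cdot2^{-j}$ apart are independent. Its integral thus has variance $O(2^{-j})$. Hence $\int_F\theta\,d\lambda\ge c\tau L$ with probability tending to $1$.

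Finally, $Ef'(x)^2\le L/(900K^2)\le1/900$. So the graph of $f$ has length at most $2$ with probability at least $9/10$. In that case $\lambda(F^\epsilon\setminus F)\le8\epsilon$ for $\epsilon\le1$. Take $\epsilon=c\tau L/10$. ∎

To use (2.3), take an independent copy of the construction, marked by tildes. Let $\mathcal F_j$ be generated by the variables of both copies with first index at most $j$. The normalized gap and relative slope of the two curves are

$$u_j=K_j(f_j-\tilde f_j),\qquad s_j=2^{-j}u_j' .$$

Directly from the definitions,

$$u_j=2u_{j-1}+(\eta_j-\tilde\eta_j)/30,\qquad|s_j-s_{j-1}|\le1,\qquad|u_j''|\le4^j\ \text{ a.e.}\tag{8.2}$$

In particular, $s_j$ varies by at most $1$ on an interval of length $2^{-j}$. Put

$$\varphi(t)=(1+|t|)^{-3/2},\qquad q_j(x)=\varphi(u_j(x))\,\varphi(s_j(x)),\qquad V_j=\sum_{x\in G_j}q_j(x),$$

where $G_j=2^{-j-1}\mathbb Z\cap[0,1]$. Thus $V_j$ measures how often the curves are both close and nearly parallel.

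8.2. LEMMA. *With $\epsilon=C\kappa^4/L$,*

$$E\exp\Big(4n\int\theta\tilde\theta\,d\lambda\Big)\le\Big(E\exp\Big(\epsilon\sum_{j<L}V_j\Big)\Big)^{1/2}.$$

PROOF. Different $\psi_j$ have disjoint frequencies. Integrating first in $y$ therefore gives $4n\int\theta\tilde\theta\,d\lambda=\sum_{j=1}^LH_j$, where

$$H_j=2n\tau^2\int_0^1\eta_j\tilde\eta_j\,\psi_j(h)\,dx,\qquad h=f_{j-1}-\tilde f_{j-1}.$$

Let $I$ be a dyadic interval of length $2^{-j}$, with endpoints $x_0,x_1$. Let $w$ be a product of two functions $B(2^jx-i)$, and write $u=u_{j-1}$, $s=s_{j-1}(x_0)$. We claim that

$$\Big|\int_Iw\,\psi_j(h)\,dx\Big|\lesssim\frac K{1+|s|}\Big[(1+|u(x_0)|)^{-3/4}+(1+|u(x_1)|)^{-3/4}\Big].\tag{8.3}$$

For $|s|\le2$ this follows from (8.1), since $u$ varies by $O(1)$ on $I$.

For $|s|>2$, write $\psi_j(h)=(\Psi_j(h))'/h'$ and integrate by parts. On $I$ we have $|w/h'|\lesssim K/|s|$ and $|(w/h')'|\lesssim2^jK/|s|$. By (8.1), the integral is at most $CK/|s|$ times the sum of the endpoint values and the mean value of $(1+|u|)^{-1}$.

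If $|u(x_0)|\ge2|s|$, this mean value is $O(1/|u(x_0)|)$. Otherwise it is $O(|s|^{-1}\log|s|)$, because $|u'|\gtrsim2^j|s|$ on $I$. In both cases it is $O((1+|u(x_0)|)^{-3/4})$, which proves (8.3).

Thus $H_j=\sum_{|i-i'|\le2}c_{ii'}\sigma_{ji}\tilde\sigma_{ji'}$, with $\mathcal F_{j-1}$-measurable coefficients satisfying

$$\sum c_{ii'}^2\lesssim(n\tau^2K)^2V_{j-1}\lesssim\kappa^4L^{-1}V_{j-1}.$$

For each value of $i-i'$, the products $\sigma_{ji}\tilde\sigma_{ji'}$ are independent, symmetric and bounded by $1$. Hölder's inequality over these five groups gives $E(e^{2H_j}\mid\mathcal F_{j-1})\le e^{\epsilon V_{j-1}}$. Hence $E\exp(2\sum H_j-\epsilon\sum V_{j-1})\le1$, and the Schwarz inequality finishes the proof. ∎

8.3. LEMMA. *If $\epsilon L$ is at most a sufficiently small constant, then*

$$E\exp\Big(\epsilon\sum_{j<L}V_j\Big)\le1+C\epsilon L^{1/2}.$$

PROOF. Take the dyadic intervals of each level to form a partition of $[0,1]$. For $I$ of level $j\le L$ put

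$$X_I=4\epsilon\sum_{l=j}^{L-1}\ \sum_{x\in G_l\cap I}E(q_l(x)\mid\mathcal F_j).$$

We first show that

$$X_I\lesssim\epsilon L^{1/2}\,\frac{\varphi(d_I)}{1+s_I},\qquad d_I=\inf_I|u_j|,\quad s_I=\inf_I|s_j| .\tag{8.4}$$

The term $l=j$ satisfies this bound. Let $l=j+t$ with $t\ge1$. By (8.2),

$$|2^{-t}u_l-u_j|\le1,\qquad\varphi(s_l)\lesssim t^{3/2}\varphi(s_I)\quad\text{on }I .$$

There are $O(2^t)$ points in $G_l\cap I$. At those with $|u_j(x)|>2$,

$$q_l(x)\lesssim2^{-3t/2}t^{3/2}\varphi(d_I)\varphi(s_I).$$

Their total contribution, summed over $t$, is within (8.4).

Points with $|u_j(x)|\le2$ occur only if $d_I\le2$. There are $O(1+2^t/(1+s_I))$ of them, since $|u_j'|\ge2^js_I$ on $I$. Fix such a point. Let $s^*$ be $s_l(x)$ with the contribution of level $j+1$ removed, so that $\varphi(s_l(x))\lesssim\varphi(s^*)$.

Some $\sigma_{j+1,i}$ enters $u_l(x)$ with coefficient at least $c2^t$. Since $\varphi$ is integrable, averaging over this variable alone gives

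$$E(q_l(x)\mid\mathcal F_j)\lesssim2^{-t}E(\varphi(s^*)\mid\mathcal F_j).$$

Given $\mathcal F_j$, $s^*$ is a sum of independent terms. Among them are $t-1$ uniform variables whose ranges have lengths bounded below. By the Kolmogorov-Rogozin inequality [15], $s^*$ falls in any unit interval with probability $O(t^{-1/2})$. Hence

$$E(q_l(x)\mid\mathcal F_j)\lesssim2^{-t}\min\big(t^{-1/2},\,t^{3/2}\varphi(s_I)\big).$$

Summing over these points and over $t\le L$ proves (8.4).

Now fix $j<L$ and condition on $\mathcal F_j$. By (8.2) and (8.4), each interval $I'$ of level $j+1$ satisfies

$$X_{I'}\le M_{I'}:=C\epsilon L^{1/2}\,\frac{\varphi(\inf_{I'}|u_j|)}{1+\inf_{I'}|s_j|}\le\frac14 .$$

Call two such intervals *neighbors* if their positions differ by $1$ or $2$. The variable $X_{I'}$ depends only on the new coefficients of the splines that are nonzero on $I'$. So disjoint groups of intervals with no neighbors between them give conditionally independent variables.

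Between two neighbors $I',I''$ lies a point $x\in G_j$. The bound on $u_j''$ shows that

$$|u_j(x)|\le\max\big(\inf_{I'}|u_j|,\ \inf_{I''}|u_j|\big)+C .$$

Thus $M_{I'}M_{I''}\lesssim\epsilon^2Lq_j(x)$. The sum of these products over all pairs of neighbors is $O(\epsilon^2LV_j)$.

Expand $\prod(1+X_{I'})$ as a sum over sets of intervals. Divide each set into clusters, the maximal chains of neighbors. The conditional expectation factors over the clusters. Clusters consisting of a single interval must have distinct parents. For every larger cluster we use the bound $\prod M_{I'}$.

After the first two members of a cluster, each further member has two possible positions and weight at most $1/4$. So the total weight of all possible larger clusters is $O(\epsilon^2LV_j)$, which is at most $\epsilon V_j$. Therefore

$$E\Big(\prod_{I'}(1+X_{I'})\ \Big|\ \mathcal F_j\Big)\le e^{\epsilon V_j}\prod_I\Big(1+\sum_{I'\subset I}E(X_{I'}\mid\mathcal F_j)\Big),$$

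where $I$ runs over level $j$.

The inner sum equals $X_I-4\epsilon\sum_{x\in G_j\cap I}q_j(x)$. Since $X_I\le1$, we have $1+X_I-z\le(1+X_I)e^{-z/2}$ for $z\ge0$. The right side above is thus at most $e^{-\epsilon V_j}\prod_I(1+X_I)$. In other words,

$$\exp\Big(\epsilon\sum_{l<j}V_l\Big)\prod_{I\text{ of level }j}(1+X_I),\qquad0\le j\le L,$$

is a supermartingale. Its last value is $\exp(\epsilon\sum_{l<L}V_l)$. Its first value is $1+X_{[0,1]}$, which is at most $1+C\epsilon L^{1/2}$ by (8.4). ∎

For small $\kappa$, Lemmas 8.2 and 8.3 show that the divergence in (2.3) is $O(L^{-1/2})$. By Lemmas 8.1 and 2.2,

$$t_n(\lambda)\gtrsim\tau L\gtrsim(n^{-1}\log n)^{1/2}.$$

This completes the proof of Theorem 6.1.
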